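# Empirical Bayes Fusion for Tensor Clustering: Factor Recovery at the Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of the factor matrices of a noisy $d\times d\times d$ tensor of CP rank $K$ whose slices form $s$ clusters. Known recovery bounds, including that of Fused-Orth-ALS, pay a squared error of order $\sigma^2d$ for each weighted factor column. For incoherent, delocalized factors, we give a polynomial-time algorithm that pays $(2+o(1))\sigma^2d\log s$ for all $K$ columns together. The constant 2 is optimal. The noise may be non-Gaussian and heteroskedastic, the clusters need not be separated or ordered, and $s$ may grow as a small power of $d$. We also establish exact clustering at logarithmic separation and, from an independent warm start, recovery below the spectral norm of the noise.

## 1 Introduction

Multiway arrays from imaging, genomics and network studies often contain groups of similar slices. In a CP model, such groups appear as repeated rows of the factor matrices. Wang and Nicolae [1] proposed the Fused-Orth-ALS algorithm to exploit this structure. Their main theorem states that, from a warm start, the estimated factor columns satisfy

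$$\|\hat c_i-c_i\|\lesssim \gamma\rho^2(K-1)+\psi/w_{\min}.\tag{1}$$

Here $\psi$ is the spectral norm of the noise, $\rho$ is the coherence of the factors, $w_{\min}$ is the smallest weight, and $\gamma=w_{\max}/w_{\min}$. For independent noise of size $\sigma$, $\psi$ is of order $\sigma\sqrt d$. Thus (1) shows no gain from the clusters.

We propose an algorithm, EB-Fuse, that obtains this gain. All columns of a factor matrix share one partition, so the cost of learning it should be paid only once. First, each column is estimated as accurately as by a Gaussian Bayes oracle that knows the other two factor matrices, the cluster means and the cluster proportions. Second, the root mean square column error is therefore of order at most
$$\frac{\sigma\sqrt d}{w_{\min}}\sqrt{\frac{\log s}{K}},$$
with no bias term and with the optimal constant. Third, the squared distance between slices needed for exact clustering falls from order $\sigma^2Kd$ in [1] to about $8\sigma^2\log(ds)$.

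**Related work.** Bounds like (1) go back to [2, 3]. Bias-free bounds are known for orthogonal tensors [4] and for non-orthogonal tensors [5, 6, 7]. They leave an error of order $\sigma\sqrt d$ in every weighted column, which is optimal for unstructured factors. The fusion penalty of [8] requires consecutively ordered clusters. Least squares in the tensor block model has a $d\log s$ error term [9], but requires a combinatorial search. The polynomial-time methods of [10, 11] require separated clusters. Empirical Bayes PCA [12] is closest in spirit to our method, and treats matrices of fixed rank. The regret bounds for multivariate nonparametric maximum likelihood [13] grow exponentially with the dimension of a row. To our knowledge, no polynomial-time estimator was known to attain the rate $\sigma^2d\log s$ here with growing rank and no separation.

Several tools are borrowed. The subspace refinement is a step of higher-order orthogonal iteration [14]. The unmixing step is Jennrich's method [15], which is also combined with subspace compression in [6]. Our fuse operator adapts the iterated projections of Liu and Li [16] and Diakonikolas and Kane [17]. It also uses data fission [18], Tweedie's formula [19], and positive semidefinite density models, which Chen [20] applies to Gaussian mixtures. Polynomial-time density estimation for mixtures with means in a ball is studied in [17, 21]. Our cluster means are unbounded, so we prove the version we need. The contribution claimed here is the tensor recovery theory.

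**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\circ,\otimes,\odot,*$ for the outer, Kronecker, Khatri–Rao and entrywise products. We take $\mathrm{vec}(uv^\top)=u\otimes v$. The mode-$m$ unfolding of $\mathcal Y$ is $\mathcal Y_{(m)}$, and its mode-3 slices are $\mathcal Y_{::j}$. The positive part of a symmetric matrix is $S_+$, and $\varphi$ is the standard Gaussian density. Running times count real arithmetic operations, with elementary functions, Gaussian sampling and matrix decompositions as primitives.

## 2 Clustering model via tensor decomposition with a shared partition

We observe
$$\mathcal Y=\mathcal Y^*+\mathcal E\in\mathbb R^{d\times d\times d},\qquad \mathcal Y^*=\sum_{i=1}^Kw_i\,a_i\circ b_i\circ c_i,$$
where $w_i>0$ and $a_i,b_i,c_i$ are the unit columns of $\mathbf A,\mathbf B,\mathbf C$. Let $\psi=\|\mathcal E\|$, and let $\rho$ be the largest absolute inner product between distinct columns of one factor matrix. We treat the third mode. The others follow by permuting the modes.

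Put $W=\mathrm{diag}(w_i)$ and $\Theta=\mathbf CW$, with rows $\theta_1,\dots,\theta_d$. A cluster is a class of equal rows. Define
$$\Gamma=(\mathbf A^\top\mathbf A)*(\mathbf B^\top\mathbf B),\qquad\lambda=\lambda_{\min}(\Gamma)\ge1-(K-1)\rho^2 .$$

Our benchmark is the following Bayes risk. Let $\theta$ be a uniformly chosen row of $\Theta$, let $g\sim N(0,I_K)$ be independent of it, and set
$$m_i=\mathbb E\,\mathrm{Var}\big(e_i^\top\theta\mid\Gamma^{1/2}\theta+\sigma g\big).$$
Under Gaussian noise, $dm_i$ is the risk for $w_ic_i$ of the posterior mean rule that knows $\mathbf A$, $\mathbf B$ and the distribution of the rows.

## 3 Implementation: empirical Bayes fusion algorithm

### 3.1 Algorithm

**Algorithm 1: EB-Fuse**

*Input:* $\mathcal Y$, $K$, $\sigma$, a parameter $\beta\in(0,1/4]$, and $d\times K$ matrices $U_1^0,U_2^0,U_3^0$ with orthonormal columns. By default, $U_m^0$ contains the top $K$ left singular vectors of $\mathcal Y_{(m)}$.

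1. **Refine.** Let $\hat U_1$ be a uniformly random orthonormal basis of the top $K$ left singular subspace of $\mathcal Y_{(1)}(U_3^0\otimes U_2^0)$. Define $\hat U_2,\hat U_3$ likewise, and put $\hat P_m=\hat U_m\hat U_m^\top$.
2. **Compress.** Put $X_j=\hat U_1^\top\mathcal Y_{::j}\hat U_2$ and $x_j=\mathrm{vec}(X_j)\in\mathbb R^p$, where $p=K^2$.
3. **Unmix.** Draw independent $g,g'\sim N(0,I_K)$. Put $M=\sum_j(\hat U_3g)_jX_j$ and $M'=\sum_j(\hat U_3g')_jX_j$. Let $u_i,v_i$ be paired left and right eigenvectors of the pencil $M-tM'$, and put $z_i=u_i\otimes v_i$.
4. **Equalize.** Let $\hat h_{kl}$ be the Kronecker product of row $k$ of $\hat U_1$ and row $l$ of $\hat U_2$. Put
$$R_j=(I-\hat P_1)\mathcal Y_{::j}(I-\hat P_2),\qquad \hat\Sigma_j=\sum_{k,l}(R_j)_{kl}^2\,\hat h_{kl}\hat h_{kl}^\top .$$
Independently for each $j$, draw $\tilde x_j\sim N\big(x_j,\ d^{-\beta/2}\sigma^2I+(\sigma^2I-\hat\Sigma_j)_+\big)$.
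5. **Fuse.** Put $(\hat x_j)_j=\sigma\,\mathrm{Fuse}\big((\tilde x_j/\sigma)_j\big)$.

*Output:* $\hat c_i=\tilde c_i/\|\tilde c_i\|$, where $\tilde c_i=(\langle\hat x_j,z_i\rangle)_{j\le d}$.

The *unfused* version omits steps 4 and 5 and takes $\hat x_j=x_j$.

Step 4 relies on the tensor structure. Each compressed row is a weighted sum over a whole slice. Its noise is therefore nearly Gaussian, and its own covariance can be estimated from the residuals of that slice.

### 3.2 The fuse operator and tuning parameters

Fuse has an integer parameter $\Lambda$. It samples $\Lambda^{O(1)}$ input rows with replacement and builds the density estimate $\hat f$ of Lemma 6. With $t=\Lambda^{-1/18}$, it adds to coordinate $i$ of each input $x$ the quantity
$$\frac{\hat f(x+te_i)-\hat f(x)}{t\hat f(x)},\quad\text{clipped to }[-1/t,1/t].\tag{2}$$
We take $\Lambda=\lfloor d^{\beta/(3L)}\rfloor$, where $L$ is the absolute constant of Proposition 1. Algorithm 1 then runs in polynomial time.

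To obtain cluster labels, put $r=\Lambda^{-1/36}$ and take $\delta$ from Section 4. Call $\hat x_j$ *dense* if at least $d^{1-\delta}/2$ fused rows lie within $2r\sigma$ of it. Choose a maximal $\sigma$-separated set of dense rows, and assign each $x_j$ to its nearest member.

## 4 Factor recovery and cluster consistency

Fix $\beta\in(0,1/4]$. There is a constant $\delta=\delta(\beta)>0$ for which the results below hold for all sufficiently large $d$. Errors are understood up to the order and signs of the columns. We use four assumptions.

**B1:** The smallest singular values of $\mathbf A,\mathbf B,\mathbf C$ are at least $1/\kappa$, and $K,\kappa\le d^\delta$.

**B2:** All principal angles between $U_1^0,U_2^0,U_3^0$ and the respective column spaces of $\mathbf A,\mathbf B,\mathbf C$ are at most $60^\circ$. The $U_m^0$ may depend on the data. If B2 holds only on an event, its failure probability is added to those below.

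**B3:** The entries of $\mathcal E$ are independent and centered, with $\mathbb Ee^{t\mathcal E_{klj}}\le e^{\sigma^2t^2/2}$ for all $t$. Also $w_{\min}\ge\sigma d^{1/2+\beta}$.

**B4:** The matrix $\mathbf C$ has at most $s\le d^\delta$ distinct rows. The entries of $\mathbf A$ and $\mathbf B$ are at most $d^{-\beta}$ in absolute value.

The noise class in B3 is that of Corollary 1 in [1], which assumes the much larger signal $w_{\min}\gtrsim\sigma d^{3/2}/K$. The second part of B4 holds if every cluster in the first two modes has at least $d^{2\beta}$ members.

Section C.5 shows that the default start satisfies B2 with high probability under B3, once $w_{\min}/(\kappa^2\sigma d)$ exceeds an absolute constant. It also shows that, for $2\le K\le d^\delta$, assumptions A1–A3 of [1] imply all hypotheses of part (a) below with the default start.

**Theorem 1.** *Assume B1 and B2. Each of the following bounds holds for all $i\le K$ simultaneously, with probability $1-O(d^{-\delta})$.*

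*(a) For any noise with $\psi\le d^{-\beta}w_{\min}$, the unfused estimate satisfies $\|\hat c_i-c_i\|\le2\kappa^2\psi/w_i$.*

*(b) Under B3 and B4, the EB-Fuse estimate satisfies*
$$w_i^2\|\hat c_i-c_i\|^2\le d\,m_i+\sigma^2d^{1-2\delta}.$$

Part (a) removes the bias and the weight ratio from (1), in line with [4, 5, 6]. Clusters cannot improve its order for arbitrary noise. Indeed, if $\mathbf A,\mathbf B$ have orthonormal columns, then $\|\sum_ia_i\circ b_i\circ f_i\|=\max_i\|f_i\|$, so an adversary can move every weighted column by $\psi$ at once.

Part (b) is the main result. The next corollary makes its gain explicit.

**Corollary 1.** *Assume B1–B4, and let $H\le\log s$ be the entropy of the cluster proportions. Then $m_i\le\sigma^2/\lambda$ for every $i$, and with probability $1-O(d^{-\delta})$,*
$$\sum_{i=1}^Kw_i^2\|\hat c_i-c_i\|^2\le\frac{2\sigma^2dH}{\lambda}+\sigma^2d^{1-\delta}.$$
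*If $s\ge2$ and $K\rho^2=o(1)$, the right side is at most $(2+o(1))\sigma^2d\log s$.*

The unstructured rate for this sum is $\sigma^2dK$, so the gain is of order $K/\log s$, which can be a power of $d$. In particular, only $O(\log s)$ columns can have an error of order $\sigma\sqrt d/w_i$, however large the rank is. No estimator has a better constant.

**Theorem 2.** *Let the noise be i.i.d. $N(0,\sigma^2)$. Suppose that $2K\le s\le d^\delta$, $\log s=o(K)$ and $w\ge\sigma d^{1/2+\beta}$. Fix orthonormal $\mathbf A,\mathbf B$ satisfying B4. Consider the models satisfying B1 and B4 with $\kappa=2$ and all $w_i\in[w,2w]$. For fixed $\eta\in(0,1)$, no estimator satisfies*
$$\sum_iw_i^2\|\hat c_i-c_i\|^2\le(2-2\eta)\sigma^2d\log s$$
*with probability tending to one uniformly over these models.*

The theorem of [1] requires $\psi\le w_{\min}/6$. Fusion can also work when this condition fails.

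**Theorem 3.** *Let the noise be i.i.d. $N(0,\sigma^2)$. Assume B1, and assume B2 with a start independent of the noise. Suppose that $w_{\min}\ge\sigma d^\beta$ and that $\mathbf C$ has at most $s$ distinct rows, where $2\le s\le d^\delta$. Run Algorithm 1 with $\hat U_m=U_m^0$ and $\tilde x_j=x_j$. With probability $1-O(d^{-\delta})$,*
$$\sum_iw_i^2\|\hat c_i-c_i\|^2\le130\,\sigma^2d\log s/\lambda .$$

Suppose the weights all equal $w$ and $\lambda$ is bounded below. The average column error then vanishes once $w\gg\sigma\sqrt{d\log s/K}$, even if $\psi/w\to\infty$.

We turn to clustering. Let $\Delta$ be the smallest Frobenius distance between distinct slices $\mathcal Y^*_{::j}$.

**Theorem 4.** *Assume B1–B4 and $w_{\min}\ge\sigma d^{1+\beta}$. Suppose that every mode-3 cluster has at least $d^{1-\delta}$ members and that*
$$\Delta\ge\sigma\big(\sqrt{8\log(ds)}+1\big).$$
*With probability tending to one, the procedure of Section 3.2 recovers the partition exactly. Moreover, averaging $(\langle x_j,z_i\rangle)_j$ within the recovered clusters and normalizing estimates every $c_i$ with error $O(\kappa^2\sigma\sqrt{s+\log d}/w_i)$.*

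By comparison, the hypotheses of Theorem 2 in [1] force $\Delta\gtrsim\sigma\sqrt{Kd}$. The constant 8 is optimal when $s=d^{o(1)}$, by a classical argument. With Gaussian noise, two known centers and random labels, the best rule errs independently on each row with probability $\Phi(-\Delta/2\sigma)$. This is much larger than $1/d$ if $\Delta^2\le(8-\eta)\sigma^2\log d$.

## 5 Conclusions

A shared partition lowers the total squared recovery error from $\sigma^2dK$ to $2\sigma^2d\log s$, and this is attainable in polynomial time without separation. The result concerns a new estimator, and it needs three conditions that are absent from [1]: $K,s\le d^\delta$, delocalized factors in the other two modes, and a known noise bound $\sigma$.

Our $\delta$ is very small, so the contribution is theoretical and we report no experiments. Low-degree lower bounds for clustering [22] suggest that some polynomial restriction on $s$ is necessary. We leave the best exponent open.

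# Supplementary material

## A Reduction to Gaussian rows

Put $\chi=d^\delta$. We write $O_\chi(t)$ for a quantity of norm at most $\chi^kt$, where $k$ is an absolute constant. Only finitely many such constants occur, so $\delta$ can be chosen last.

For Theorem 1(a), put $\nu=\psi$. Under B3, rescale to $\sigma=1$ and put $\nu=9\sqrt d$. Then $\psi\le\nu$ with probability at least $1-2e^{-d}$ [23]. In both cases,
$$\epsilon:=\nu/w_{\min}\le9d^{-\beta}.$$

We use two elementary facts. First, suppose $S$ has rank at most $k$, and $P$ projects onto the top $k$ left singular vectors of $S+N$. Then
$$\|(I-P)S\|\le\sigma_{k+1}(S+N)+\|N\|\le2\|N\|.\tag{3}$$
Second, suppose $\|\tilde c_i-w_ic_i\|=t$. Then
$$w_i\|\hat c_i-c_i\|\le2t,\qquad\text{and if }t<w_i,\quad w_i^2\|\hat c_i-c_i\|^2\le\frac{t^2}{1-t^2/w_i^2}.\tag{4}$$
The first bound is the triangle inequality. For the second, the angle between $\hat c_i$ and $c_i$ is acute with sine at most $t/w_i$, and its chord is at most its tangent.

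**Lemma 1.** *There are orthonormal bases $U_1,U_2,U_3$ of the column spaces of $\mathbf A,\mathbf B,\mathbf C$, independent of $\mathcal E$, with the following properties whenever B1, B2 and $\psi\le\nu$ hold. First,*
$$\hat U_1-U_1=O_\chi(\epsilon),\qquad w_i(I-\hat P_1)a_i=O_\chi(\nu),$$
*and likewise in the other modes. Second, with $Z=(U_1^\top\mathbf A)\odot(U_2^\top\mathbf B)$ and $\xi_j=\mathrm{vec}(U_1^\top\mathcal E_{::j}U_2)$,*
$$x_j=Z\theta_j+\xi_j+\omega_j,\qquad\Big(\sum_j\|\omega_j\|^2\Big)^{1/2}=O_\chi(\epsilon\nu).\tag{5}$$

*Proof.* The signal in step 1 is $\mathbf AW(U_3^{0\top}\mathbf C\odot U_2^{0\top}\mathbf B)^\top$. Its last factor has smallest singular value at least $1/(4\kappa^2)$. The noise has $K^2$ columns, each of norm at most $\psi$. By (3),
$$\|(I-\hat P_1)\mathbf AW\|\le8\kappa^2K\nu .$$
Hence $\|(I-\hat P_1)U_1\|\le8\kappa^3K\epsilon$ for any orthonormal basis $U_1$ of the true column space.

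Start with any orthonormal basis $\hat U_1$ of the estimated subspace. By polar decomposition, choose $U_1$ so that $T=\hat U_1^\top U_1$ is symmetric positive semidefinite. Multiply both bases by the same independent Haar orthogonal matrix. This preserves the property of $T$, gives $\hat U_1$ its prescribed law, and makes $U_1$ independent of the data. Do this independently in each mode.

Since $0\preceq T\preceq I$ and $I-T^2=U_1^\top(I-\hat P_1)U_1$, every vector $v$ satisfies
$$\|(I-T)v\|\le\|(I-T^2)v\|\le\|(I-\hat P_1)U_1\|\,\|(I-\hat P_1)U_1v\|.$$
Thus $\|\hat U_1-U_1\|^2=2\|I-T\|=O_\chi(\epsilon^2)$. Taking $v=U_1^\top a_i$ gives $w_i(\hat U_1-U_1)^\top a_i=O_\chi(\epsilon\nu)$. Together with the same bound for $b_i$, this controls the signal part of $(\omega_j)_j$. The noise part is a matrix with $p$ columns, each of norm at most $\psi(\|\hat U_1-U_1\|+\|\hat U_2-U_2\|)$. ∎

From now on we condition on $U_1,U_2$. Note that $Z^\top Z=\Gamma$ and $\sum_j\|\xi_j\|^2\le p\psi^2$.

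**Lemma 2.** *Let $\mathbf A_0,\mathbf B_0,\mathbf C_0$ be $K\times K$ matrices, independent of $g,g'$. Suppose their columns have norm at most 1 and their smallest singular values are at least $1/(2\kappa)$. Put $y=\mathbf C_0^\top g$, $y'=\mathbf C_0^\top g'$ and $Z=\mathbf A_0\odot\mathbf B_0$. Suppose that $\epsilon\le 9d^{-\beta}$ and*
$$M=\mathbf A_0\,\mathrm{diag}(y)W\mathbf B_0^\top+O_\chi(\nu),\qquad M'=\mathbf A_0\,\mathrm{diag}(y')W\mathbf B_0^\top+O_\chi(\nu).$$
*Outside an event of probability $O(1/\chi)$, the pencil has $K$ simple real eigenvalues. After ordering and scaling the eigenvectors,*
$$z_i=\mathbf A_0^{-\top}e_i\otimes\mathbf B_0^{-\top}e_i+O_\chi(\epsilon),\qquad Z^\top z_i=e_i+r_i,\qquad Wr_i=O_\chi(\epsilon\nu).$$

*Proof.* With probability $1-O(1/\chi)$,
$$\|g\|,\|g'\|\le\chi,\qquad|y_i'|\ge\chi^{-3},\qquad|y_i/y_i'-y_k/y_k'|\ge\chi^{-5}\quad(i\ne k).$$
The first bound is Markov's inequality. The others follow from $\mathbb P(|N(0,v^2)|\le a)\le a/v$ and union bounds. Here $y_i'$ has standard deviation at least $1/(2\chi)$. Given $g'$ with $\|g'\|\le\chi$, each difference has standard deviation at least $1/(2\chi^2)$.

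Write $\mathbf A_0^{-1}M\mathbf B_0^{-\top}=\mathrm{diag}(y)W+F$, and define $F'$ likewise, so that $F,F'=O_\chi(\nu)$. The pencil has the same eigenvalues as
$$(\mathrm{diag}(y)+FW^{-1})(\mathrm{diag}(y')+F'W^{-1})^{-1}=\mathrm{diag}(y_i/y_i')+O_\chi(\epsilon).$$
The Gershgorin discs of this real matrix are disjoint. Hence there is one real eigenvalue $t_i$ within $\chi^{-5}/2$ of each $y_i/y_i'$.

The vector $b=\mathbf B_0^\top v_i$ satisfies
$$(y_k-t_iy_k')w_kb_k=-\big((F-t_iF')b\big)_k .$$
For $k\ne i$ we have $|y_k-t_iy_k'|\ge\chi^{-8}/2$, so $w_kb_k=O_\chi(\nu\|b\|)$. In particular $\|b\|\le2|b_i|$. Scale $v_i$ so that $b_i=1$. Then $w_kb_k=O_\chi(\nu)$ for $k\ne i$. The same argument applies to $\mathbf A_0^\top u_i$. The claims follow from $Z^\top z_i=(\mathbf A_0^\top u_i)*(\mathbf B_0^\top v_i)$. ∎

By (5), on the event $\|g\|,\|g'\|\le\chi$, Lemma 2 applies to Algorithm 1 with $\mathbf A_0=U_1^\top\mathbf A$, $\mathbf B_0=U_2^\top\mathbf B$ and $\mathbf C_0=\hat U_3^\top\mathbf C$. Scaling the eigenvectors changes only the signs of the output.

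**Lemma 3.** *Assume B1–B4. On an enlarged probability space there are independent $x_j^\circ\sim N(Z\theta_j,I_p)$ such that, with probability $1-O(1/\chi)$,*
$$\#\{j:\tilde x_j\ne x_j^\circ\}+\sum_j\|\tilde x_j-x_j^\circ\|^2=O_\chi(d^{1-\beta/2}).$$

*Proof.* Define $h_{kl}$ from $U_1,U_2$ as in step 4. Then $\xi_j=\sum_{k,l}\mathcal E_{klj}h_{kl}$ and $\sum_{k,l}h_{kl}h_{kl}^\top=I_p$, so $\Sigma_j:=\mathrm{Cov}(\xi_j)\preceq I$. By B1 and B4, the rows of $U_1$ and $U_2$ have norm at most $\kappa\sqrt Kd^{-\beta}$. Hence $h_{kl}=O_\chi(d^{-2\beta})$.

*Estimating the covariances.* Put $S_j=\sum_{k,l}\mathcal E_{klj}^2h_{kl}h_{kl}^\top$. Independence and bounded fourth moments give
$$\mathbb E\|S_j-\Sigma_j\|_F^2=O\Big(\sum_{k,l}\|h_{kl}\|^4\Big)=O_\chi(d^{-4\beta}).\tag{6}$$

To compare $\hat\Sigma_j$ with $S_j$, work on the event where Lemma 1 applies. Let $D,D'$ be diagonal matrices of independent random signs, and write $\mathbb E_D$ for the expectation over them. Put $V_1=(I-\hat P_1)D\hat U_1$, $V_2=(I-\hat P_2)D'\hat U_2$ and
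$$y_j=\mathrm{vec}(U_1^\top D\mathcal E_{::j}D'U_2),\qquad\hat y_j=\mathrm{vec}(V_1^\top\mathcal Y_{::j}V_2).$$
Then $\mathbb E_Dy_jy_j^\top=S_j$ and $\mathbb E_D\hat y_j\hat y_j^\top=\hat\Sigma_j$.

The signal part of $(\hat y_j-y_j)_j$ has Frobenius norm at most
$$\sum_iw_i\|(I-\hat P_1)a_i\|\,\|(I-\hat P_2)b_i\|=O_\chi(\epsilon\nu).$$
The noise part has Frobenius norm at most $K\psi(\|V_1-DU_1\|+\|V_2-D'U_2\|)$. Moreover,
$$\|V_1-DU_1\|\le2\|\hat U_1-U_1\|+\|U_1^\top DU_1\|,$$
$$\mathbb E_D\|U_1^\top DU_1\|_F^2=\sum_k\|U_1^\top e_k\|^4=O_\chi(d^{-2\beta}),$$
and likewise for $V_2$. Thus $\sum_j\mathbb E_D\|\hat y_j-y_j\|^2=O_\chi(d^{1-2\beta})$, while $\sum_j\|y_j\|^2\le p\nu^2$. By Cauchy–Schwarz,
$$\sum_j\|\hat\Sigma_j-S_j\|_F=O_\chi(d^{1-\beta}).\tag{7}$$

*First coupling.* Put $\eta=d^{-\beta/2}$. Given the data and the bases, couple each $\tilde x_j$ maximally, independently over $j$, with
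$$x_j'\sim N(Z\theta_j+\xi_j,\ \eta I+I-\Sigma_j).$$
Both covariance matrices dominate $\eta I$, and $S\mapsto S_+$ is a contraction in Frobenius norm. By Pinsker's inequality, the conditional probability of a mismatch is
$$O\big(\eta^{-1/2}\|\omega_j\|+\eta^{-1}\|\hat\Sigma_j-\Sigma_j\|_F\big).$$
By (5)–(7), the expected number of mismatches, restricted to the event of Lemma 1, is $O_\chi(d^{1-\beta/2})$. Given only $U_1,U_2$, the $x_j'$ are independent, because the $\xi_j$ are.

*Second coupling.* Convolving an indicator function with a Gaussian of covariance at least $\eta I$ gives a function whose third derivatives in unit directions are $O(\eta^{-3/2})$. Following Lindeberg, replace the $\mathcal E_{klj}$ one at a time by centered Gaussians of the same variance. Taylor's formula bounds the total variation distance from the law of $x_j'$ to $N(Z\theta_j,(1+\eta)I)$ by
$$O\Big(\eta^{-3/2}\sum_{k,l}\|h_{kl}\|^3\Big)=O_\chi(d^{-5\beta/4}).$$
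The latter law is within $O(\eta\sqrt p)$ of $N(Z\theta_j,I)$. Couple $x_j'$ maximally with $x_j^\circ\sim N(Z\theta_j,I)$, independently over $j$. Markov's inequality now bounds the total number of mismatches as claimed.

Finally, with probability $1-O(1/d)$, all of $\xi_j$, $\tilde x_j-x_j$ and $x_j^\circ-Z\theta_j$ have norm $O(\sqrt{p\log d})=O_\chi(1)$. Summing over the mismatched rows and using (5) bounds the sum of squares. ∎

## B The fuse operator

In this section $f=\sum_a\pi_a\varphi(\cdot-\mu_a)$ is a finite mixture on $\mathbb R^p$. Every stage uses fresh independent samples from $f$. Put
$$\ell_\mu(x)=e^{\langle\mu,x\rangle-\|\mu\|^2/2},\qquad\phi_\mu=\sqrt{\ell_\mu}=e^{-\|\mu\|^2/8}\,\ell_{\mu/2}.$$
The function $\phi_\mu$ is a unit vector of $L^2(\varphi)$ and is a product over coordinates.

**Lemma 4.** *Suppose $f$ has at most $k$ components, and let $R\ge1$ and $\tau\in(0,1)$. With time and sample size polynomial in $k,p,e^{R^2},1/\tau$, one can construct and evaluate a vector $h$ of at most $k$ polynomials that are orthonormal in $L^2(\varphi)$. With probability at least $1-\tau$,*
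$$\mathrm{dist}(\phi_{\mu_a},\mathrm{span}\,h)\le\tau\quad\text{whenever }\pi_a\ge\tau\text{ and }\|\mu_a\|\le R.$$

*Proof.* From a sample $x$ and independent standard Gaussian vectors $g_0,g_1,g_2$, form
$$y=\frac{x+g_0}2+\frac{g_1}{\sqrt2},\qquad y'=\frac{x-g_0}2+\frac{g_2}{\sqrt2}.$$
Given the component $a$, these are independent $N(\mu_a/2,I)$ vectors.

Let $\mathsf H$ be the vector of orthonormal Hermite polynomials of degrees less than $D=\lceil R^2/\tau^2\rceil$. Start from $h^{(0)}=1$. Given $h^{(m-1)}$, a function of the first $m-1$ coordinates, put
$$F(x)=h^{(m-1)}(x)\otimes\mathsf H(x_m),\qquad\bar F=F\,\mathbf 1\{\|F\|\le B\},$$
where $B$ is chosen below. The vector $F$ has at most $kD$ entries, and they are orthonormal.

Let $\hat G$ be the average of $\bar F(y)\bar F(y')^\top$ over $N$ samples. Let $V$ contain its top $k$ left singular vectors, or all of them if there are fewer. Set $h^{(m)}=V^\top F$ and $P=I-VV^\top$. The output is $h=h^{(p)}$.

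Given the earlier stages,
$$G:=\mathbb E\hat G=\sum_a\pi_av_av_a^\top,\qquad v_a=\mathbb E_\varphi[\bar F\ell_{\mu_a/2}].$$
This matrix has rank at most $k$, however large the means are. Since $\mathbb E\|\hat G-G\|_F^2\le B^4/N$, a polynomial $N$ gives $\|\hat G-G\|\le\tau^3/(32p)$ with probability at least $1-\tau/p$. By (3), $\pi_a\|Pv_a\|^2\le\|PGP\|\le\tau^3/(16p)$.

Fix a component with $\pi_a\ge\tau$ and $\|\mu_a\|\le R$, and write $\mu=\mu_a$. Then $\|Pv_a\|\le\tau/(4\sqrt p)$. Hölder's inequality with exponents $2,4,4$ gives
$$\|\mathbb E_\varphi[F\ell_{\mu/2}]-v_a\|\le(kD)^{1/2}e^{3R^2/8}(kD/B^2)^{1/4}.$$
Choose a polynomial $B$ that makes this at most $\tau/(4\sqrt p)$. Then $b=\mathbb E_\varphi[F\phi_{\mu_{1:m}}]$ satisfies $\|Pb\|\le\tau/(2\sqrt p)$.

Let $E_m$ be the squared distance from $\phi_{\mu_{1:m}}$ to $\mathrm{span}\,h^{(m)}$. In one variable, the squared Hermite coefficients of $\phi_{\mu_m}$ are the Poisson$(\mu_m^2/4)$ probabilities. By Markov's inequality, degrees $D$ and above carry mass $T_m\le\mu_m^2/(4D)$. Therefore
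$$1-E_m=\|b\|^2-\|Pb\|^2=(1-E_{m-1})(1-T_m)-\|Pb\|^2 .$$
So $E_m\le E_{m-1}+T_m+\tau^2/(4p)$, and $E_p\le R^2/(4D)+\tau^2/4\le\tau^2$. ∎

For the rest of this section, $\Lambda$ exceeds a large absolute constant, $p\le\Lambda$, and $f$ has at most $\Lambda$ components. Put $R_0=\sqrt{40\log\Lambda}$.

**Lemma 5.** *With time and sample size $\Lambda^{O(1)}$, one can find $\Lambda^3$ anchor points such that, with probability $1-O(1/\Lambda)$, every $\mu_a$ with $\pi_a\ge\Lambda^{-2}$ is within $2R_0+521$ of an anchor.*

*Proof.* Split each sample into $x^\pm=x\pm g$, with $g$ standard Gaussian. Given the component, these are independent $N(\mu_a,2I)$ vectors.

*A test for pairs.* For samples $x,x'$ from components $a,b$, put $z=(x^+-x'^+)/2$. For integers $0\le l\le\log_2(2\Lambda)$, use fresh Gaussian vectors $g_l$ to form
$$z^{(l)}=2^{-l}z+\sqrt{1-4^{-l}}\,g_l\ \sim\ N\big(2^{-l-1}(\mu_a-\mu_b),I\big).$$
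For a random pair, $z^{(l)}$ follows a mixture with at most $\Lambda^2$ components. Apply Lemma 4 to it with $k=\Lambda^2$, $R=2R_0$ and $\tau=\Lambda^{-6}$, obtaining $h_l$. Condition on the success of all these calls. *Accept* a pair if $\|z\|\le\Lambda$ and $\|h_l(z^{(l)})\|\le\Lambda^2$ for every $l$.

Write $\Delta_{ab}=\|\mu_a-\mu_b\|$. We need three cases.

- If $a=b$, Markov's inequality bounds the rejection probability by $1/\Lambda+O(\Lambda^{-2}\log\Lambda)\le0.05$.
- If $\Delta_{ab}>4\Lambda$, the condition on $\|z\|$ bounds the acceptance probability by $e^{-\Delta_{ab}^2/32}$.
- Suppose $2R_0\le\Delta_{ab}\le4\Lambda$ and $\pi_a\pi_b\ge\Lambda^{-6}$. For some $l$, the mean $\mu$ of $z^{(l)}$ has norm in $[R_0,2R_0]$. On $S=\{\|h_l\|\le\Lambda^2\}$, the projection of $\phi_\mu$ onto $\mathrm{span}\,h_l$ is bounded by $\Lambda^2$. So the acceptance probability is at most
$$\langle\mathbf 1_S\phi_\mu,\phi_\mu\rangle\le\tau+\Lambda^2\mathbb E_\varphi\phi_\mu\le\tau+\Lambda^2e^{-R_0^2/8}\le2\Lambda^{-3}.$$

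Components of weight below $\Lambda^{-4}$ have total weight at most $\Lambda^{-3}$. Hence, for fixed $a$ with $\pi_a\ge\Lambda^{-2}$ and a random partner,
$$\mathbb E\big[\Delta_{ab}\mathbf 1\{\text{accept},\ \Delta_{ab}>2R_0\}\big]\le4\Lambda(\Lambda^{-3}+2\Lambda^{-3})+\Lambda^{-2}=13\Lambda^{-2}.\tag{8}$$

*One anchor.* Draw one seed and $\Lambda^4$ partners. Average $x^-$ over the accepted partners, returning 0 if there are none. Suppose the seed comes from a component $a$ as above. Each of the following fails with probability at most 0.1:

1. At least $\Lambda^2/2$ partners come from $a$, by Chebyshev's inequality.
2. At least half of those partners are accepted, by Markov's inequality.
3. Over accepted partners, the distances $\Delta_{ab}$ that exceed $2R_0$ sum to at most $130\Lambda^2$, by (8).

On these events, the average of the accepted partners' means is within $2R_0+520$ of $\mu_a$. The noise in $x^-$ is independent of acceptance, so its average has mean square at most $8p/\Lambda^2\le8/\Lambda$. Thus the anchor is within $2R_0+521$ of $\mu_a$ with probability at least $1/2$.

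Repeat the construction $\Lambda^3$ times. Some required mean is missed with probability at most $\Lambda e^{-\Lambda/2}$. ∎

**Lemma 6.** *With time and sample size $\Lambda^{O(1)}$, one can construct and evaluate a density $\hat f$ such that $\|\hat f-f\|_1\le\Lambda^{-1/3}$ with probability $1-O(1/\Lambda)$.*

*Proof.* For each anchor $o$, apply Lemma 4 to the samples $x-o$ with $k=\Lambda$, $R=2R_0+521$ and $\tau=\Lambda^{-4}$. Call the result $h_o$. The entries of
$$u_o(x)=\varphi(x-o)^{1/2}h_o(x-o)$$
are orthonormal in $L^2(dx)$. Let $J\le\Lambda^4$ be their total number over all anchors, and put $q=J^{-1}\sum_o\|u_o\|^2$. This density is positive almost everywhere.

Consider the probability densities
$$f_Q=(1-\Lambda^{-1})\sum_ou_o^\top Q_ou_o+\Lambda^{-1}q,\qquad Q_o\succeq0,\quad\sum_o\mathrm{tr}\,Q_o=1.$$
They satisfy $\Lambda^{-1}\le f_Q/q\le\Lambda^4$.

Suppose the preceding constructions succeed. If $\pi_a\ge\Lambda^{-2}$, there are an anchor $o$ and a unit vector $b$ such that $b^\top u_o$ is within $\sqrt2\,\Lambda^{-4}$ of $\varphi(\cdot-\mu_a)^{1/2}$ in $L^2(dx)$. By Cauchy–Schwarz, their squares are within $2\sqrt2\,\Lambda^{-4}$ in $L^1$. The other components have total weight at most $1/\Lambda$. Mixing the matrices $bb^\top$ therefore gives a member $f_*$ of the class with $\|f_*-f\|_1\le5/\Lambda$.

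The map $Q\mapsto\log(f_Q/q)(x)$ is concave, bounded by $4\log\Lambda$, and $\Lambda^5$-Lipschitz in Frobenius norm. The parameter set has diameter at most 2 and dimension at most $\Lambda^5$. Take $\Lambda^8$ fresh samples. By Hoeffding's inequality on a $\Lambda^{-7}$-net, the empirical mean of this map is uniformly within $1/\Lambda$ of its expectation, with probability $1-O(1/\Lambda)$.

Projected gradient ascent maximizes the empirical mean to within $1/\Lambda$ in polynomial time. Let $\hat f$ be the resulting density. Then $\int f\log(f_*/\hat f)\le3/\Lambda$. Since $|\log(f_*/\hat f)|\le5\log\Lambda$,
$$\int f_*\log(f_*/\hat f)\le(3+25\log\Lambda)/\Lambda .$$
Pinsker's inequality and the triangle inequality finish the proof. ∎

**Proposition 1.** *There is an absolute constant $L\ge1$ with the following property. Let $d\ge\Lambda^L$. Let $x_j^\circ\sim N(\mu_j,I_p)$, $j\le d$, be independent with at most $\Lambda$ distinct means, and put $f=d^{-1}\sum_j\varphi(\cdot-\mu_j)$. Let $\tilde x_j$ be arbitrary random inputs to Fuse. Let $\Omega$ be the event that $\tilde x_j\ne x_j^\circ$ for at most $d\Lambda^{-L}$ indices. Then the outputs satisfy*
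$$\mathbb E\Big[\mathbf 1_\Omega\sum_j\|\hat x_j-\tilde x_j-\nabla\log f(x_j^\circ)\|^2\Big]=O(pd\Lambda^{-1/9}).$$

*Proof.* Let $N$ be the sample size of Lemma 6, and choose $L$ so that $(N+1)^2\le\Lambda^{L-1}$. Draw a uniform test index in addition to the $N$ training indices. An index repeats with probability at most $1/\Lambda$. On $\Omega$, an altered row is drawn with probability at most $1/\Lambda$. Outside these events, the rows used coincide with an i.i.d. sample from $f$, obtained from the $x_j^\circ$ by redrawing the noise at repeated indices.

Write the ideal test row as $x=\mu+g$. Fix a coordinate $i$, and recall that $t=\Lambda^{-1/18}$. Put
$$S=\partial_i\log f(x)=-\mathbb E[g_i\mid x],\qquad D=\frac{f(x+te_i)-f(x)}{tf(x)}=\frac{\mathbb E[e^{-tg_i-t^2/2}-1\mid x]}t .$$
Jensen's inequality gives $\mathbb ES^4\le3$ and $\mathbb E(D-S)^2\le(e^{t^2}-1-t^2)/t^2\le t^2$.

Put $E_0=(\hat f-f)(x)/f(x)$ and $E_1=(\hat f-f)(x+te_i)/f(x)$. Given a training sample on which Lemma 6 succeeds, both have mean absolute value at most $t^6$. So both are at most $t^2$ in absolute value, except with probability $2t^4$. In that case the unclipped quotient in (2) is
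$$\frac{D+(E_1-E_0)/t}{1+E_0},$$
which is within $4t+2t^2|D|$ of $D$. Clipping increases its distance to $S$ by at most $(|S|-1/t)_+$, whose second moment is at most $3t^2$.

All exceptional events together have probability $O(t^4)$. The clipped value is bounded by $1/t$ and $\mathbb ES^4\le3$, so by Cauchy–Schwarz these events contribute $O(t^2)$. The mean square error per coordinate is therefore $O(t^2)$. Sum over the coordinates and multiply by $d$. ∎

## C Proofs of the main results

### C.1 Theorem 1 and Corollary 1

*Part (a).* By (5) and Lemma 2,
$$\tilde c_i=w_ic_i+\mathcal E(U_1u_i,U_2v_i,\cdot)+O_\chi(\epsilon\psi).$$
The middle term has norm at most $\psi\|z_i\|\le(1+o(1))\kappa^2\psi$. The second bound in (4) gives the claim.

*Part (b).* Let $\bar\theta_j$ be the posterior mean of $\theta$ given $Z\theta+N(0,I_p)=x_j^\circ$, and let $\bar\Theta$ have these rows. Tweedie's formula reads $Z\bar\theta_j=x_j^\circ+\nabla\log f(x_j^\circ)$.

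For small $\delta$ we have $p,s\le\Lambda$. Since $d\Lambda^{-L}\ge d^{1-\beta/3}$, Lemma 3 shows that $\Omega$ has probability $1-O(1/\chi)$. Proposition 1, Lemma 3 and Markov's inequality then give
$$\sum_j\|\hat x_j-Z\bar\theta_j\|^2=O_\chi(d\Lambda^{-1/9})\tag{9}$$
with probability $1-O(1/\chi)$.

The quantity $\|(\bar\Theta-\Theta)e_i\|^2$ is a sum of $d$ independent terms. Its mean is $dm_i$, because $Z^\top Z=\Gamma$. In the Bayes model, the least squares error is $\zeta\sim N(0,\Gamma^{-1})$, and $\bar\theta-\theta=\zeta-\mathbb E[\zeta\mid x]$. It follows that $m_i\le1/\lambda$ and that the variance of the sum is at most $48d/\lambda^2$. The Schur product theorem gives $\lambda\ge\kappa^{-2}$. By Chebyshev's inequality, with probability $1-O(1/\chi)$,
$$\|(\bar\Theta-\Theta)e_i\|^2\le dm_i+O_\chi(\sqrt d)\quad\text{for all }i.$$

By (9) and Lemma 2, $\tilde c_i=\bar\Theta e_i+\bar\Theta r_i+O_\chi(\sqrt d\,\Lambda^{-1/18})$. Also
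$$\|\bar\Theta r_i\|\le\sqrt K\|Wr_i\|+\|\bar\Theta-\Theta\|_F\|r_i\|=O_\chi(d^{1/2-\beta}).$$
Therefore
$$\|\tilde c_i-w_ic_i\|^2\le dm_i+O_\chi(d\Lambda^{-1/18}).\tag{10}$$
By (4) and B3, normalization multiplies this bound by at most $1+O_\chi(d^{-2\beta})$. Since $\Lambda$ is a power of $d$ depending only on $\beta$, a small enough $\delta$ makes the remainder at most $d^{1-2\delta}$. ∎

*Corollary 1.* Put $V=\Gamma^{1/2}\theta$. Let $\mathrm{mmse}(t)$ be the Bayes squared error for $V$ given $\sqrt t\,V+g$. It is nonincreasing in $t$. The identity of [24] states that
$$I(V;V+g)=\frac12\int_0^1\mathrm{mmse}(t)\,dt .$$
Hence
$$\lambda\sum_im_i\le\mathrm{mmse}(1)\le2I(V;V+g)\le2H.$$
Sum Theorem 1(b) over $i$ and use $K\le d^\delta$. ∎

### C.2 Theorem 2

We use a product of single-spike priors, a standard device in sparse estimation in the tradition of [25]. Take $\sigma=1$. The hypotheses imply $K,s\to\infty$.

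Let $q$ be the least positive integer for which $N=\lfloor(s/2)^{1/q}\rfloor$ satisfies $qN\le K$. For a fixed integer $n\ge2$, the choice $\lceil\log(s/2)/\log n\rceil$ is eventually admissible, because $\log s=o(K)$. So $q$ exists, and eventually $N\ge n-1$. Thus $N\to\infty$ and $q\log N=(1-o(1))\log s$.

Let the first $K$ rows of $\Theta$ be $wI_K$. Let each remaining row consist of $q$ blocks of length $N$, padded with zeros. Independently, each block equals $\tau e_I$, where $I$ is uniform and $\tau^2=(2-\eta)\log N$. These remaining rows form a matrix $\Theta_0$ with
$$\|\Theta_0\|_F^2=V:=(d-K)q\tau^2=(2-\eta-o(1))d\log s=o(w^2).$$
There are at most $K+N^q\le s$ distinct rows. The column norms satisfy $w_i\ge w$ and $\sum_i(w_i-w)\le V/(2w)=o(\sqrt V)$. Also $\sigma_{\min}(\mathbf C)\ge w/w_{\max}$. So every draw lies in the stated class, and $\max_i\|c_i-e_i\|=o(1)$.

Since $\mathbf A,\mathbf B$ are known and orthonormal, the data reduce by sufficiency to $\Theta$ plus independent standard Gaussian noise. In one block with observation $x$, the posterior probability of the true position satisfies
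$$\pi_I\le\exp\{\tau(x_I-\max_{l\ne I}x_l)\}.$$
This tends to zero in probability, since the maximum is $(1+o_P(1))\sqrt{2\log N}$. The Bayes risk of the block is $\tau^2(1-\mathbb E\pi_I)=(1-o(1))\tau^2$. Hence the Bayes risk for $\Theta_0$ is $(1-o(1))V$.

Suppose an estimator had the stated accuracy. When it succeeds, its columns are within $o(1)$ of distinct vectors $\pm e_i$. Their order and signs can therefore be corrected without knowing $\Theta$. After this correction,
$$\|w\hat{\mathbf C}-\Theta\|_F\le\sqrt{(2-2\eta)d\log s}+o(\sqrt V).$$
Project the last $d-K$ rows of $w\hat{\mathbf C}$ onto the Frobenius ball of radius $\sqrt V$. This does not increase the error for $\Theta_0$, and it bounds the squared error by $4V$ on the failure event. The resulting risk is at most $(2-2\eta+o(1))d\log s$. This is below the Bayes risk, a contradiction. ∎

### C.3 Theorem 3

Take $\sigma=1$, and put $\mathbf A_0=U_1^{0\top}\mathbf A$, $\mathbf B_0=U_2^{0\top}\mathbf B$, $\mathbf C_0=U_3^{0\top}\mathbf C$ and $Z=\mathbf A_0\odot\mathbf B_0$. Given the start, the $x_j$ are exactly independent $N(Z\theta_j,I)$ vectors. By B2 and the Schur product theorem, $Z^\top Z\succeq\Gamma/16$.

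Given $g$, the noise entries of $M$ are $N(0,\|g\|^2)$, and likewise for $M'$. So Lemma 2 applies, with probability $1-O(1/\chi)$, with $\nu=1$ and $\epsilon\le d^{-\beta}$.

The derivation of (10) now applies with $x_j^\circ=x_j$ and with $Z^\top Z$ in place of $\Gamma$. Together with the proof of Corollary 1, it gives
$$\sum_i\|\tilde c_i-w_ic_i\|^2\le32\,d\log s/\lambda+d^{1-\delta}.$$
Apply the first bound in (4), and use $\lambda\le1$ and $s\ge2$. ∎

### C.4 Theorem 4

Take $\sigma=1$. Let $\mu_a$ be the distinct values of $Z\theta_j$. Their distances equal the Frobenius distances between the corresponding slices.

The Bayes risk for $Z\theta$ is at most the risk of the nearest-center rule. That risk is at most $s\sup_{t\ge\Delta}t^2e^{-t^2/8}=O(\log d/d)$. By (9) and Markov's inequality, with probability tending to one,
$$\sum_j\|\hat x_j-Z\theta_j\|^2=O_\chi(d\Lambda^{-1/9}).$$
So at most $O_\chi(d\Lambda^{-1/18})<d^{1-\delta}/2$ fused rows are farther than $r$ from their centers. Every cluster therefore has a dense row within $r$ of its center, and every dense row is within $3r$ of some center. The procedure selects exactly one point $\hat\mu_a$ within $3r$ of each $\mu_a$.

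Now $\epsilon\nu=O(d^{-\beta})$, so (5) gives $\|\omega_j\|\le r$ for every $j$. Every unit projection of $\xi_j$ is sub-Gaussian with parameter 1. Hence, with probability tending to one, $\xi_j=O_\chi(1)$ and
$$\langle\xi_j,\mu_b-\mu_a\rangle\le\|\mu_b-\mu_a\|\big(\sqrt{2\log(ds)}+1/4\big)$$
for every $j$, its cluster $a$, and every $b\ne a$. With $t=\|\mu_a-\mu_b\|\ge\Delta$, this gives
$$\|x_j-\hat\mu_b\|^2-\|x_j-\hat\mu_a\|^2=t^2-2\langle\xi_j,\mu_b-\mu_a\rangle+O_\chi(rt)\ge t/2-o(t)>0.$$
Thus all labels are correct.

Let $\Pi$ be the projection that averages within the true clusters. It has rank at most $s$ and fixes every $c_i$. Put $z_i^0=\mathbf A_0^{-\top}e_i\otimes\mathbf B_0^{-\top}e_i$. This vector is independent of the noise and has norm at most $\kappa^2$. By (5) and Lemma 2,
$$\Pi(\langle x_j,z_i\rangle)_j=w_ic_i+\Pi(\langle\xi_j,z_i^0\rangle)_j+O_\chi(\epsilon\nu).$$
The variables $\langle\xi_j,z_i^0\rangle$ are independent and sub-Gaussian with parameter $\kappa^2$. A $1/2$-net of the unit sphere in the range of $\Pi$ bounds the middle term by $O(\kappa^2\sqrt{s+\log d})$ for all $i$, with probability $1-O(1/d)$. The last term is $o(1)$. Apply (4). ∎

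### C.5 The default start

By the Schur product theorem, $\sigma_K(\mathcal Y^*_{(m)})\ge w_{\min}/\kappa^2$. By (3), the default start satisfies B2 whenever
$$\max_m\|\mathcal E_{(m)}\|\le w_{\min}/(3\kappa^2).\tag{11}$$
Under B3, the usual net bound gives $\|\mathcal E_{(m)}\|=O(\sigma d)$ with probability $1-O(e^{-d})$. This proves the first claim made in Section 4.

Now assume A1–A3 of [1] with $K\ge2$, and let $\alpha$ be the parameter in A1. The upper bound in A2 must be nonnegative. Its second and third terms give
$$(K-1)\rho\le0.03,\qquad10\alpha\gamma K\le(\sqrt2-1)\sqrt d .$$
The first inequality allows $\kappa^{-2}=0.97$. Evaluating $\mathcal Y$ at the component of largest weight, and using A1 and A3, gives
$$\alpha\ge\|\mathcal Y\|/w_{\max}\ge1-0.03-1/6>0.8 .$$
Therefore A3 yields $\psi\le\gamma Kw_{\min}/d\le0.06\,w_{\min}/\sqrt d$. Since $\|\mathcal E_{(m)}\|\le\sqrt d\,\psi$, both (11) and the noise condition of Theorem 1(a) hold. ∎
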